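\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SE}{\mathcal{S}^{\rm E}}
\newcommand{\dE}{d^{\rm E}}
\newcommand{\piE}{\pi^{\rm E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hL}{\widehat{L}}

\title{When Few Transitions Suffice: A Tight Statistical Guarantee for Offline Maximum Likelihood Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based offline inverse reinforcement learning (offline IRL) fits a reward to expert behavior inside a world model estimated from a fixed set of transitions. Zeng, Li, Garcia and Hong proved that their estimator, Offline ML-IRL, has $\varepsilon$-optimal likelihood given $\widetilde O(H^4|\Omega||\SE|/\varepsilon^2)$ transitions. Here $H$ is the effective horizon, and $\Omega$ and $\SE$ are the state-action pairs and the states that the expert visits. We determine the sample complexity of this estimator. For $d$-dimensional linear rewards, a local penalty, and data that cover the expert's visitation measure up to a constant, $\widetilde O(H^3d/\varepsilon^2+H^2|\Omega|/\varepsilon)$ transitions suffice. For arbitrary bounded rewards and penalties, the bound holds with $|\SE|$ in place of $d$. Both terms are necessary for this estimator, however the samples are allocated. The first is necessary for every estimator that sees the expert only through feature expectations. The main tool is a new exponential inequality for the value function of an empirical model, which holds jointly over all state-action pairs. Finally, we show that replaying the expert's policy in the world model removes the $\varepsilon^{-2}$ term when the reward class fits the expert.
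\end{abstract}

\section{Introduction}
Reinforcement learning needs a reward function and access to an environment, and in many applications neither is available. Offline inverse reinforcement learning (offline IRL) works from recorded behavior instead. In the model-based approach, one estimates a world model from transition samples and then looks for a reward whose optimal policy in that model explains the expert. It is then important to know how many transitions the world model requires.

Zeng, Li, Garcia and Hong \cite{zeng} formulated this task as likelihood maximization. Their method, Offline ML-IRL, maximizes a tractable surrogate of the likelihood. Their statistical and optimality guarantees \cite[Theorems 1 and 3]{zeng} show that the resulting reward is $\varepsilon$-optimal once every expert-visited pair has $\widetilde O(H^4|\SE|/\varepsilon^2)$ samples. The proof makes each row of the world model accurate in the $\ell_1$ norm. Later work has improved the dependence on the number of demonstrations when the dynamics are known \cite{fast}. To our knowledge, the bound on the number of transitions has not been improved. Further related work is discussed in Appendix \ref{app:related}.

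{\bf Our Contributions.} The surrogate differs from the likelihood by a signed sum of model errors, and most of these errors cancel. This is hard to prove, because the errors are evaluated on a value function computed from the same samples. The usual leave-one-out arguments \cite{aky} treat one pair at a time and so lose the cancellation. We prove an inequality that treats all pairs together. Our results are as follows (see Table \ref{tab}).

$\bullet$ We prove a Bernstein-type inequality for the soft value function of the empirical model (Lemma \ref{lem:joint}). It gives a guarantee for the unchanged Offline ML-IRL estimator under arbitrary sample counts (Theorem \ref{thm:main}). For linear rewards, the leading term does not depend on the number of states.

$\bullet$ We prove that both terms of the resulting sample complexity are necessary for Offline ML-IRL (Theorem \ref{thm:lower}). The leading term is minimax optimal among estimators based on the expert's feature expectations (Theorem \ref{thm:minimax}).

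$\bullet$ When the expert's policy can be queried, we give a surrogate with sample complexity of order $1/\varepsilon$ for reward classes that fit the expert (Theorem \ref{thm:fast}). It is concave for linear rewards.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & Samples per pair, equal counts & Total number of samples\\
\midrule
\cite[Theorems 1 and 3]{zeng} & $H^4|\SE|/\varepsilon^2$ & $H^4|\Omega||\SE|/\varepsilon^2$\\
Corollary \ref{cor} & $\|\dE\|_\infty H^3d/\varepsilon^2+H^2/\varepsilon$ & $H^3d/\varepsilon^2+H^2|\Omega|/\varepsilon$\\
Theorem \ref{thm:lower} (lower bound) & & $H^3d/\varepsilon^2+H^2|\Omega|/\varepsilon$\\
\bottomrule
\end{tabular}
\caption{\footnotesize Transition samples for Offline ML-IRL, up to logarithmic factors, with rewards and penalties of order one. Our total uses counts proportional to the expert's visitation measure $\dE$; the lower bound holds for all counts. For arbitrary bounded rewards and penalties, replace $d$ by $|\SE|$.}
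\label{tab}
\end{table}

\section{Preliminaries and problem formulation}
{\bf Markov decision process (MDP).} We consider finite state and action spaces $\cS$ and $\cA$, dynamics $P$, an initial distribution $\eta$ and a discount factor $\gamma\in(0,1)$. Let $H:=1/(1-\gamma)$. For $z=(s,a)$ and $v:\cS\to\mathbb R$, write $P_zv:=\sum_{s'}P(s'|z)v(s')$ and $\eta v:=\sum_s\eta(s)v(s)$. The expert policy $\piE$ has visitation measure
\[
\dE(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP_{\eta,\piE,P}(s_t=s,\ a_t=a).
\]
Let $\Omega$ be the support of $\dE$, and let $\SE$ be the set of states that occur in $\Omega$. For $z\in\Omega$, the distribution $P_z$ is supported on $\SE$. We use the weights $w_z:=H\dE(z)$ and $w_s:=\sum_aw_{(s,a)}$.

{\bf Problem formulation.} We follow \cite{zeng}. A world model $\hP$, a penalty $U$ and a reward $r(\cdot;\theta)$ with $\theta\in\Theta$ determine a soft-optimal policy $\pi_\theta$ through
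\begin{equation}\label{eq:bellman}
Q_\theta(z)=r(z;\theta)+U(z)+\gamma\hP_zV_\theta,\qquad
V_\theta(s)=\log\sum_ae^{Q_\theta(s,a)},\qquad
\pi_\theta(a|s)=e^{Q_\theta(s,a)-V_\theta(s)}.
\end{equation}
The likelihood and its surrogate are
\[
L(\theta):=\sum_{(s,a)\in\Omega}w_{(s,a)}\log\pi_\theta(a|s),\qquad
\hL(\theta):=\sum_{z\in\Omega}w_z\big(r(z;\theta)+U(z)\big)-\eta V_\theta .
\]
Let $\theta^*$ maximize $L$ over $\Theta$. The Offline ML-IRL estimator $\hat\theta$ maximizes $\hL$ over $\Theta$. We assume throughout that maxima are attained. Our goal is to bound $L(\theta^*)-L(\hat\theta)$. In terms of
\[
K(\theta):=\sum_sw_s\,{\rm KL}\big(\piE(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big),
\]
we have $L(\theta^*)-L(\theta)=K(\theta)-K(\theta^*)$. The expert need not be optimal for any reward in the class. We keep the boundedness assumption of \cite{zeng}.

\begin{assumption}[Boundedness]\label{as:bound}
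For all $z$ and $\theta\in\Theta$, we have $|r(z;\theta)|\le C_r$ and $|U(z)|\le C_u$.
\end{assumption}

It follows that $\|V_\theta\|_\infty\le C_v:=H(C_r+C_u+\log|\cA|)$. We write $B:=2C_v$.

\section{The world model and statistical guarantee}
In this section, we describe the world model and bound the gap between the two objectives.

Each $z\in\Omega$ has a fixed number $N_z\ge0$ of samples $X_{z,1},\dots,X_{z,N_z}\sim P_z$, and all samples are independent. On $\cZ:=\{z\in\Omega:N_z\ge1\}$, the row $\hP_z$ is the empirical distribution. The other rows may be chosen in any way that is independent of these samples, and we treat them as fixed. Coverage is measured by any deterministic $\alpha,\beta\in(0,1]$ with
\begin{equation}\label{eq:cover}
\max_{z\in\Omega}\frac{\dE(z)}{N_z\vee1}\le\alpha,\qquad
\sum_{z\in\Omega}\frac{\dE(z)}{N_z\vee1}\le\beta .
\end{equation}
The hypothesis of \cite{zeng} is that $N_z\ge N$ on $\Omega$, which allows $\alpha=\beta=1/N$. For $v:\cS\to\mathbb R$, define
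\[
e_z(v):=\gamma(\hP_z-P_z)v,\qquad
\sigma_z^2(v):=\gamma^2\,{\rm Var}_{P_z}(v),\qquad
\Xi(v):=\sum_{z\in\Omega}w_ze_z(v).
\]
None of these changes when a constant is added to $v$. We start from a known identity, whose short proof is recalled in Appendix \ref{app:decomp}.

\begin{lemma}[{\cite[Lemma 1]{zeng}}]\label{lem:decomp}
For every $\theta$, we have $L(\theta)-\hL(\theta)=\Xi(V_\theta)$.
\end{lemma}

To benefit from a small reward class, we restrict how the penalty depends on the data. The part of our theorem that concerns general reward classes does not use this restriction.

\begin{assumption}[Local Penalty]\label{as:local}
For $z\in\cZ$, the penalty $U(z)$ is a function of the samples at $z$, and changing one sample changes it by at most $B/N_z$. For $z\notin\cZ$, it is fixed.
\end{assumption}

As a remark, this covers count-based penalties and any function of $\hP_z$ that is $C_v$-Lipschitz in the $\ell_1$ norm. By conditioning, it also covers any penalty computed from held-out data.

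We call a random function $v:\cS\to[0,B]$ \emph{admissible} if, for all deterministic $(\lambda_z)_{z\in\cZ}$ with $|\lambda_z|\le1/(12B)$,
\begin{equation}\label{eq:adm}
\E\exp\Big(\sum_{z\in\cZ}N_z\big(\lambda_ze_z(v)-\lambda_z^2\sigma_z^2(v)\big)\Big)\le\prod_{z\in\cZ}\big(1+40B|\lambda_z|\big).
\end{equation}
For deterministic $v$, the left side is at most one. This is the usual starting point of Bernstein's inequality. The next lemma is our main tool, and it is proved in Appendix \ref{app:joint}.

\begin{lemma}[Joint Concentration]\label{lem:joint}
Every deterministic $v:\cS\to[0,B]$ is admissible. Under Assumptions \ref{as:bound} and \ref{as:local}, $V_\theta+C_v$ is admissible for each fixed $\theta$.
\end{lemma}

A union bound over the possible value functions would cost at least a constant factor per state. In \eqref{eq:adm}, the factor per pair tends to one as $\lambda_z\to0$. This is why the size of the MDP leaves the leading term. In the proof, each possible value of $Q_\theta$ is assigned a box in $\mathbb R^{\cZ}$ whose volume bounds its contribution to \eqref{eq:adm}. The contraction property of the Bellman equation makes these boxes disjoint.

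We next control the variances in \eqref{eq:adm}. Let $(\hP^{\rm E}v)(s):=\sum_a\piE(a|s)\hP_{(s,a)}v$, and define $P^{\rm E}$ in the same way. We call $v:\cS\to[0,B]$ \emph{excessive} if $v\ge\gamma\hP^{\rm E}v$. The following result is proved in Appendix \ref{app:prop}.

\begin{proposition}\label{prop}
Let $f_1,\dots,f_m$ be admissible, and fix $\delta\in(0,1)$, $D\ge\log(3m/\delta)$ and $t\in(0,1]$. With probability at least $1-\delta$, every excessive $v$ with $\min_i\max_{s\in\SE}|v(s)-f_i(s)|\le C_v\beta$ satisfies
\[
|\Xi(v)|\le\frac t4\,\eta v+\frac{18BH\alpha D}{t}+91BH\beta .
\]
\end{proposition}

Let $\mathcal N(\rho)$ be the size of a smallest subset of $\Theta$ whose rewards approximate every $r(\cdot;\theta)$ within $\rho$ in the sup norm. Define
\[
D_0:=|\SE|\log\frac3\beta+\log\frac3\delta,\qquad
D_1:=\log\mathcal N(C_r\beta)+\log\frac3\delta .
\]
We now state the main result. It and its corollary are proved in Appendix \ref{app:main}.

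\begin{theorem}[Statistical Guarantee]\label{thm:main}
Suppose Assumption \ref{as:bound} holds, and let $D:=D_0$. If Assumption \ref{as:local} also holds, let $D:=\min\{D_0,D_1\}$ instead. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:main}
L(\theta^*)-L(\theta)\le\hL(\hat\theta)-\hL(\theta)+17\,C_v\sqrt{H\alpha D}+400\,C_vH(\alpha D+\beta).
\end{equation}
If $r(z;\theta)=\phi(z)^\top\theta$ on a convex set $\Theta\subset\mathbb R^d$, then $D_1\le d\log(3/\beta)+\log(3/\delta)$, and $\hL(\hat\theta)-\hL(\theta)=0$ at every stationary point $\theta$ of $\hL$ on $\Theta$.
\end{theorem}

Here $\theta$ is stationary if $\langle\nabla\hL(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$.

\begin{corollary}[Sample Complexity]\label{cor}
There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,C_v]$, and let $D$ be as in Theorem \ref{thm:main} with $\beta=\varepsilon/(CHC_v)$. Then $L(\theta^*)-L(\hat\theta)\le\varepsilon$ with probability at least $1-\delta$ in each of the following cases.
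\begin{itemize}
\item[(i)] $N_z\ge N$ on $\Omega$, where
\[
N\ge C\Big(\frac{\|\dE\|_\infty HC_v^2D}{\varepsilon^2}+\frac{HC_v}{\varepsilon}\Big).
\]
\item[(ii)] $N_z\vee1\ge n\,\dE(z)/C^{\rm E}$ on $\Omega$ for some $C^{\rm E}>0$, where
\[
n\ge C\,C^{\rm E}\Big(\frac{HC_v^2D}{\varepsilon^2}+\frac{HC_v|\Omega|}{\varepsilon}\Big).
\]
\end{itemize}
The counts $N_z=\lfloor n\dE(z)\rfloor$ satisfy the first condition in (ii) with $C^{\rm E}=2$. If $n$ pairs are drawn independently from a distribution $\mu$ with $\dE\le C_\mu\mu$, that condition holds with probability at least $1-\delta$ for $C^{\rm E}=8C_\mu\log(e|\Omega|/\delta)$.
\end{corollary}

For comparison, Theorems 1 and 3 of \cite{zeng} require $N$ of order $\gamma^2H^2C_v^2|\SE|\varepsilon^{-2}\log(|\Omega|/\delta)$ at every pair in $\Omega$. Take $\gamma\ge1/2$ and ignore logarithms. Under the same hypotheses, case (i) divides the $\varepsilon^{-2}$ term by $H/\|\dE\|_\infty$, and case (ii) divides it by $H|\Omega|/C^{\rm E}$ in the total count. For linear rewards and a local penalty, $|\SE|$ is further replaced by $\min\{d,|\SE|\}$.

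\section{Lower bound analysis}
In this section, we show that Corollary \ref{cor}(ii) is tight up to logarithmic factors. All instances have two actions, linear rewards on $\Theta=[-1,1]^d$, $C_r=1$ and $U=0$, so $C_v$ is of order $H$. In each instance, the expert is soft-optimal in the true MDP for a reward in the class. The proofs are in Appendices \ref{app:lower} and \ref{app:minimax}.

\begin{theorem}[Tightness]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $\gamma\ge2/3$, integers $d,M\ge1$ and $\varepsilon\in(0,c]$, there is an instance with $|\Omega|=2(dM+d+1)$ on which any counts with
\[
\sum_zN_z\le c\Big(\frac{H^3d}{\varepsilon^2}+\frac{H^2|\Omega|}{\varepsilon}\Big)
\]
give $L(\theta^*)-L(\hat\theta)>\varepsilon$ with probability at least $c$.
\end{theorem}

The first term comes from the variance of the estimated values, and the second from their bias. The choice $M=1$ shows that the term $H^3|\SE|/\varepsilon^2$ for general reward classes is also tight.

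For linear rewards, $\hat\theta$ depends on the expert only through the feature expectation $\sum_zw_z\phi(z)$. No other use of this information improves the leading term.

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
There is an absolute constant $c>0$ with the following property. For all $\gamma\ge2/3$ and integers $d\ge1$ and $N\ge H^3/c$, there are counts with total $n=6dN$ and a finite family of instances on which \eqref{eq:cover} allows $\alpha=6/n$. Every estimator $\tilde\theta\in\Theta$ computed from the transitions and the exact feature expectation satisfies, on some instance of the family,
\[
\E\big[L(\theta^*)-L(\tilde\theta)\big]\ge c\sqrt{H^3d/n}.
\]
\end{theorem}

\section{Algorithm design for a faster rate}
By Theorem \ref{thm:minimax}, a faster rate needs more information about the expert. Suppose that we can query $\piE$. We then \emph{replay} the expert in the world model, and let $\check\theta$ maximize
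\[
\check L(\theta):=\E_{\tau\sim(\eta,\piE,\hP)}\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t;\theta)+U(s_t,a_t)\big)\Big]-\eta V_\theta .
\]
This changes one step of \cite[Algorithm 1]{zeng}: the expert trajectory is generated under $\hP$ instead of $P$. For linear rewards, $\check L-\hL$ is affine in $\theta$, so $\check L$ is concave like $\hL$. The following result is proved in Appendix \ref{app:fast}.

\begin{theorem}[Fast Rate]\label{thm:fast}
Suppose Assumption \ref{as:bound} holds, and fix $t\in(0,1]$. With probability at least $1-\delta$,
\[
L(\theta^*)-L(\check\theta)\le t\,K(\theta^*)+\frac{600\,C_vH(\alpha D_0+\beta)}{t}.
\]
\end{theorem}

As a remark, take $t=1$ and counts with $N_z\vee1\ge n\dE(z)/C^{\rm E}$. Then $K(\check\theta)\le2K(\theta^*)+\varepsilon$ for some $n=\widetilde O(C^{\rm E}HC_v|\Omega|/\varepsilon)$. Thus, if any reward in the class achieves KL divergence $O(\varepsilon)$ from the expert, replay finds one, and the sample size has no $\varepsilon^{-2}$ term. Offline ML-IRL lacks this property, since $K(\theta^*)=0$ in the instances of Theorem \ref{thm:lower}.

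\section{Conclusion}
We have shown that the number of transitions required by Offline ML-IRL is $H^3d/\varepsilon^2+H^2|\Omega|/\varepsilon$, up to logarithmic factors. The reward class determines the leading term, and the size of the MDP enters through a bias of lower order. The proof of Lemma \ref{lem:joint} relies on independence across rows and on contraction in the sup norm. One direction for future work is to extend it to parametric world models, whose rows share data.

\begin{thebibliography}{99}
\small
\bibitem{zeng} S.~Zeng, C.~Li, A.~Garcia, and M.~Hong, ``When demonstrations meet generative world models: A maximum likelihood framework for offline inverse reinforcement learning,'' arXiv:2302.07457, 2023.
\bibitem{fast} A.~Schlaginhaufen and M.~Kamgarpour, ``Fast rates for inverse reinforcement learning,'' arXiv:2605.14599, 2026.
\bibitem{aky} A.~Agarwal, S.~Kakade, and L.~F. Yang, ``Model-based reinforcement learning with a generative model is minimax optimal,'' \emph{COLT}, 2020.
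\bibitem{viano} L.~Viano, Y.-T. Huang, P.~Kamalaruban, A.~Weller, and V.~Cevher, ``Robust inverse reinforcement learning under transition dynamics mismatch,'' arXiv:2007.01174, 2020.
\bibitem{zhang} R.~Zhang, S.~Zeng, C.~Li, A.~Garcia, and M.~Hong, ``Understanding inverse reinforcement learning under overparameterization: Non-asymptotic analysis and global optimality,'' arXiv:2503.17865, 2025.
\bibitem{metelli} A.~M. Metelli, F.~Lazzati, and M.~Restelli, ``Towards theoretical understanding of inverse reinforcement learning,'' arXiv:2304.12966, 2023.
\bibitem{hao} G.-Y. Hao, L.~van der Laan, A.~Bibaut, and N.~Kallus, ``Reward transfer from inverse reinforcement learning: A coupled minimax approach,'' arXiv:2605.27834, 2026.
\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, vol.~91, 2013.
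\bibitem{li} G.~Li, L.~Shi, Y.~Chen, Y.~Chi, and Y.~Wei, ``Settling the sample complexity of model-based offline reinforcement learning,'' \emph{Annals of Statistics}, vol.~52, 2024.
\bibitem{zurek} M.~Zurek and Y.~Chen, ``Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL,'' arXiv:2611.19566, 2026.
\bibitem{liu} A.~Liu, ``Offline KL-regularized reinforcement learning with stochastic transitions,'' arXiv:2611.17603, 2026.
\bibitem{yin} M.~Yin and Y.-X. Wang, ``Asymptotically efficient off-policy evaluation for tabular reinforcement learning,'' \emph{AISTATS}, 2020.
\bibitem{raj} N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran, ``Toward the fundamental limits of imitation learning,'' arXiv:2009.05990, 2020.
\bibitem{swamy} G.~Swamy \emph{et al.}, ``Minimax optimal online imitation learning via replay estimation,'' \emph{NeurIPS}, 2022.
\bibitem{daniels} H.~E. Daniels, ``Saddlepoint approximations for estimating equations,'' \emph{Biometrika}, vol.~70, 1983.
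\bibitem{uso} T.~Szab\'o and E.~Welzl, ``Unique sink orientations of cubes,'' \emph{FOCS}, 2001.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\section*{Limitations}
As in \cite[Theorems 1 and 3]{zeng}, the world model is tabular, expectations over expert trajectories are exact, and $L$ evaluates policies computed in the world model. We do not address the iteration complexity in \cite[Theorem 2]{zeng}. Our lower bounds use two actions, so they do not distinguish $|\Omega|$ from $|\SE|$ in the lower-order term. Theorem \ref{thm:fast} needs the expert's action probabilities, which Theorem \ref{thm:main} does not.

\section{Related work}\label{app:related}
The closest work is \cite{zeng}, from which we take the formulation, the estimator and Lemma \ref{lem:decomp}.

{\bf Inverse RL.} In \cite{viano}, the effect of a dynamics mismatch on maximum entropy IRL is bounded through the $\ell_1$ distance between the models. In \cite{zhang}, maximum likelihood IRL is analyzed for overparameterized rewards. In \cite{fast}, fast rates in the number of expert trajectories are proved for known dynamics and a nondegenerate Hessian. The bounds in \cite{metelli} and \cite{hao} allow unknown dynamics but concern other targets: the set of feasible rewards, and the value function after transfer to a new environment.

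{\bf Model-Based RL.} The cubic dependence on the horizon goes back to \cite{azar}. Lemma \ref{lem:var} is a variant of the total variance argument used there, and our lower bounds use the self-loop states of that paper. The absorbing MDP construction of \cite{aky} handles the dependence between an empirical model and its value function. Leave-one-out arguments of this kind also underlie \cite{li,zurek} and, for regularized values, \cite{liu}. They control the error at each pair separately. Adding the absolute values of these errors would leave a factor $|\Omega|$ in our $\varepsilon^{-2}$ term. For the evaluation of one fixed policy over a finite horizon, bounds with a sharp leading term and a size-dependent remainder appear in \cite{yin}.

{\bf Imitation Learning.} Running known expert actions through a model or simulator is the idea behind the estimators of \cite{raj,swamy}, which use it to save demonstrations. Theorem \ref{thm:fast} uses it to cancel the error of the world model.

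{\bf Proof Techniques.} Tilting the sample distribution separately at each candidate root is standard in saddlepoint approximations for estimating equations \cite{daniels}. Our packing step was suggested by the bijectivity of the outmap of a unique sink orientation \cite{uso}. We use no result from either paper.

\section{Auxiliary lemmas}
The definition of $\dE$ gives $\sum_sw_s(v-\gamma P^{\rm E}v)(s)=\eta v$ for every $v$, by telescoping. We call this the flow identity. It implies
\begin{equation}\label{eq:flow}
\sum_sw_s\big(v-\gamma\hP^{\rm E}v\big)(s)=\eta v-\Xi(v).
\end{equation}
Define $\Gamma(v):=\sum_{z\in\Omega}w_z|e_z(v)|$ and $\Sigma(v):=\sum_{z\in\Omega}w_z\sigma_z^2(v)$.

\begin{lemma}\label{lem:var}
Every excessive $v$ satisfies $\Sigma(v)\le2B\,\eta v+4B\,\Gamma(v)$.
\end{lemma}
\begin{proof}
The flow identity for $v^2$ gives $\gamma^2\sum_zw_zP_z(v^2)\le\sum_sw_sv(s)^2$. By Jensen's inequality over the expert's action,
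\[
\Sigma(v)\le\sum_sw_s\big(v^2-(\gamma P^{\rm E}v)^2\big)(s)\le2B\sum_sw_s\big(v-\gamma P^{\rm E}v\big)_+(s).
\]
Since $v$ is excessive,
\[
\big(v-\gamma P^{\rm E}v\big)_+(s)\le\big(v-\gamma\hP^{\rm E}v\big)(s)+\sum_a\piE(a|s)\,|e_{(s,a)}(v)|.
\]
By \eqref{eq:flow}, $\Sigma(v)\le2B(\eta v-\Xi(v)+\Gamma(v))$. Finally, $|\Xi(v)|\le\Gamma(v)$.
\end{proof}

The next lemma constructs the sides of the boxes used for Lemma \ref{lem:joint}. Let $\mathcal Y$ be the convex set of functions $y:\cS\to\mathbb R$ with $\max y-\min y\le B$.

\begin{lemma}\label{lem:interval}
Fix a distribution $\nu$ on $\cS$, an integer $N\ge1$ and $|\lambda|\le1/(12B)$. Let $u:\cS^N\to\mathbb R$ change by at most $B$ when one argument changes. For $y\in\mathcal Y$, let $X_1,\dots,X_N$ be independent under $\PP_y$, each with law proportional to $\nu(x)e^{\lambda y(x)}$, and put
\[
T_y:=u(X_1,\dots,X_N)+\sum_{i=1}^Ny(X_i).
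\]
Then there are open, possibly empty, intervals $I(y)\subset[0,1+40B|\lambda|]$ of length $\PP_y(T_y=0)$ such that $I(y)\cap I(y')=\emptyset$ whenever $y(x)<y'(x)$ for all $x$.
\end{lemma}
\begin{proof}
Put $b:=2B$ and $\epsilon:=20b|\lambda|$, and note that $b|\lambda|\le1/6$. Changing one $X_i$ changes $T_y$ by at most $b$. Let
\[
G(t):=\frac1{1+e^{-t/b}},\qquad g(t):=G'(t)=\frac1{4b\cosh^2(t/2b)}.
\]
Then $|g'|\le g/b$, and $bg(t)\ge1/10$ for $|t|\le2b$. Define
\[
\Phi^-(y):=\PP_y(T_y>0)+\epsilon\,\E_yG(T_y),\qquad
\Phi^+(y):=\PP_y(T_y\ge0)+\epsilon\,\E_yG(T_y).
\]
The interval $I(y):=(\Phi^-(y),\Phi^+(y))$ has the required length and lies in $[0,1+\epsilon]$.

We claim that $\Phi^+$ is nondecreasing on $\mathcal Y$ for the pointwise order. Let $\chi$ be a nondecreasing $C^1$ function equal to $0$ on $(-\infty,-b]$ and to $1$ on $[0,\infty)$, and put $F:=\chi+\epsilon G$. Suppose $|t-t'|\le b$. Then $\chi(t)\ne\chi(t')$ forces $|t|\le2b$. Also, $|g'|\le g/b$ gives $|G(t)-G(t')|\le3bg(t)$. Hence
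\begin{equation}\label{eq:F}
|F(t)-F(t')|\le(10+3\epsilon)\,b\,g(t),\qquad F'(t)\ge\epsilon g(t).
\end{equation}
Fix $y\in\mathcal Y$ and $h\ge0$. Let $T_y^{(i)}$ be $T_y$ with $X_i$ replaced by an independent copy. It has the law of $T_y$ and is independent of $X_i$. All expectations are finite sums, so we may differentiate:
\begin{align*}
\frac{d}{d\rho}\Big|_{\rho=0}\E_{y+\rho h}F(T_{y+\rho h})
&=\sum_i\Big(\E_y\big[h(X_i)F'(T_y)\big]+\lambda\,{\rm Cov}_y\big(h(X_i),F(T_y)\big)\Big)\\
&=\sum_i\E_y\Big[h(X_i)\Big(F'(T_y)+\lambda\big(F(T_y)-F(T_y^{(i)})\big)\Big)\Big]\\
&\overset{(i)}{\ge}\big(\epsilon-b|\lambda|(10+3\epsilon)\big)\sum_i\E_y\big[h(X_i)g(T_y)\big]\overset{(ii)}{\ge}0,
\end{align*}
where (i) uses \eqref{eq:F}, and (ii) uses $10b|\lambda|=\epsilon/2$ and $3b|\lambda|\le1/2$. Integrating along segments in $\mathcal Y$ shows that $y\mapsto\E_yF(T_y)$ is nondecreasing. Letting $\chi$ tend pointwise to $\mathbf 1\{t\ge0\}$ proves the claim.

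Now let $y<y'$ pointwise, and choose $\rho>0$ with $y\le y'-\rho$. We have $\PP_{y'-\rho}=\PP_{y'}$ and $T_{y'-\rho}=T_{y'}-N\rho$. Therefore $\Phi^+(y)\le\Phi^+(y'-\rho)\le\Phi^-(y')$, and the two intervals are disjoint.
\end{proof}

\section{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}
\begin{proof}
By \eqref{eq:bellman}, $\log\pi_\theta(a|s)=r(z;\theta)+U(z)-\big(V_\theta(s)-\gamma\hP_zV_\theta\big)$ for $z=(s,a)$. Multiply by $w_z$, sum over $\Omega$, and apply \eqref{eq:flow}.
\end{proof}

\section{Proof of Lemma \ref{lem:joint}}\label{app:joint}
\begin{proof}
For $v\in\mathcal Y$, put
\[
\Lambda(v):=\prod_{z\in\cZ}\prod_{i=1}^{N_z}\frac{e^{\lambda_z\gamma v(X_{z,i})}}{P_ze^{\lambda_z\gamma v}} .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log P_ze^{\lambda_z\gamma(v-P_zv)}\le\lambda_z^2\sigma_z^2(v)$. So the exponential in \eqref{eq:adm} is at most $\Lambda(v)$. For deterministic $v$, we have $\E\Lambda(v)=1$, which proves the first statement. It remains to bound $\E\Lambda(V_\theta)$.

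{\bf Step 1: one box for each possible solution.} Let $\mathcal Q$ be the finite set of values that $Q_\theta$ takes with positive probability. For $q\in\mathcal Q$ and $z\in\cZ$, define the deterministic functions
\[
v_q(s):=\log\sum_ae^{q(s,a)},\qquad y_z^q(x):=r(z;\theta)+\gamma v_q(x)-q(z).
\]
Since $v_q$ is a possible value of $V_\theta$, we have $y_z^q\in\mathcal Y$. Apply Lemma \ref{lem:interval} at each $z\in\cZ$ with $\nu=P_z$, $N=N_z$, $\lambda=\lambda_z$ and $u=N_zU(z)$. Assumption \ref{as:local} permits this choice of $u$. Let $I_z(\cdot)$ be the resulting intervals, and put
\[
{\rm Box}(q):=\prod_{z\in\cZ}I_z(y_z^q).
\]
On the event $Q_\theta=q$, equation \eqref{eq:bellman} states that $T_{y_z^q}=0$ for every $z\in\cZ$. Each of these conditions involves only the samples at $z$. Moreover, $\Lambda(v_q)$ is the density of the product of the tilted laws $\PP_{y_z^q}$ with respect to the true law of the samples. Hence
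\begin{equation}\label{eq:vol}
\E\big[\Lambda(V_\theta)\mathbf 1\{Q_\theta=q\}\big]\le\prod_{z\in\cZ}\PP_{y_z^q}\big(T_{y_z^q}=0\big)={\rm vol}\big({\rm Box}(q)\big).
\end{equation}

{\bf Step 2: the boxes are disjoint.} Let $q\ne q'$ be in $\mathcal Q$, and put $\rho:=\|q-q'\|_\infty$. After exchanging $q$ and $q'$ if needed, some pair $z$ has $q(z)-q'(z)=\rho$. The log-sum-exp map is nonexpansive, so $\|v_q-v_{q'}\|_\infty\le\rho$. If $z\notin\cZ$, then $q$ and $q'$ satisfy \eqref{eq:bellman} at $z$ with the same $\hP_z$ and $U(z)$. This gives $\rho\le\gamma\rho$, which is impossible. Thus $z\in\cZ$, and
\[
y_z^q(x)-y_z^{q'}(x)\le\gamma\rho-\rho<0\qquad\text{for all }x.
\]
By Lemma \ref{lem:interval}, the two boxes have disjoint sides in coordinate $z$.

All boxes lie in $\prod_{z\in\cZ}[0,1+40B|\lambda_z|]$. Summing \eqref{eq:vol} over $q$ therefore gives $\E\Lambda(V_\theta)\le\prod_{z\in\cZ}(1+40B|\lambda_z|)$.
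\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:prop}
\begin{proof}
Put $\lambda_0:=1/(12B)$ and $\lambda:=t\lambda_0$. Let $\Xi_1$ and $\Gamma_1$ be the parts of the sums $\Xi$ and $\Gamma$ that run over $\cZ$. Define
\[
\beta_1:=\sum_{z\in\cZ}\frac{\dE(z)}{N_z},\qquad
\beta_0:=\sum_{z\in\Omega\setminus\cZ}\dE(z),\qquad
\omega_z:=\frac{\dE(z)}{\alpha N_z}\in[0,1]\quad(z\in\cZ).
\]
Then $\beta_0+\beta_1\le\beta$, $\sum_z\omega_z=\beta_1/\alpha$ and $N_z\omega_z=w_z/(H\alpha)$. Let $f$ be one of $f_1,\dots,f_m$.

{\bf Step 1: the signed sum.} Use \eqref{eq:adm} with $\lambda_z=\pm\lambda\omega_z$, taking the same sign for all $z$. Since $\omega_z^2\le\omega_z$,
\[
\E\exp\Big(\frac{\lambda}{H\alpha}\big(\pm\Xi_1(f)-\lambda\Sigma(f)\big)\Big)\le e^{40B\lambda\beta_1/\alpha}.
\]
By Markov's inequality, with probability at least $1-2e^{-D}$,
\begin{equation}\label{eq:s1}
|\Xi_1(f)|\le\lambda\Sigma(f)+H\alpha D/\lambda+40BH\beta_1 .
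\end{equation}

{\bf Step 2: the absolute sum.} Let $Y_z:=N_z\big(\lambda_0|e_z(f)|-\lambda_0^2\sigma_z^2(f)\big)$. For $I\subset\cZ$, sum \eqref{eq:adm} over all choices $\lambda_z=\pm\lambda_0$ on $I$, with $\lambda_z=0$ elsewhere. This gives
\[
\E\prod_{z\in I}e^{Y_z}\le\big(2(1+40/12)\big)^{|I|}\le9^{|I|}.
\]
By convexity, and then by expanding the product,
\[
\E\,e^{\sum_z\omega_zY_z}\le\E\prod_z\big(1-\omega_z+\omega_ze^{Y_z}\big)\le\prod_z(1+8\omega_z)\le e^{8\beta_1/\alpha}.
\]
Hence, with probability at least $1-e^{-D}$,
\begin{equation}\label{eq:s2}
\Gamma_1(f)\le\lambda_0\Sigma(f)+12BH\alpha D+96BH\beta_1 .
\end{equation}
By a union bound, \eqref{eq:s1} and \eqref{eq:s2} hold for all of $f_1,\dots,f_m$ with probability at least $1-\delta$. We work on this event.

{\bf Step 3: approximation.} Let $v$ be excessive and within $\rho:=B\beta/2$ of $f$ on $\SE$. For $z\in\cZ$, both $P_z$ and $\hP_z$ are supported on $\SE$, so $|e_z(v)-e_z(f)|\le2\rho$. For $z\in\Omega$, we have $|\sigma_z(v)-\sigma_z(f)|\le\rho$ and $\sigma_z(v)+\sigma_z(f)\le B$, so $|\Sigma(v)-\Sigma(f)|\le HB\rho$. The pairs in $\Omega\setminus\cZ$ contribute at most $BH\beta_0$ to $|\Xi(v)|$ and to $\Gamma(v)$. Therefore
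\begin{align}
|\Xi(v)|&\le\lambda\Sigma(v)+H\alpha D/\lambda+42BH\beta,\label{eq:s3}\\
\Gamma(v)&\le\lambda_0\Sigma(v)+\Delta,\qquad\Delta:=12BH\alpha D+98BH\beta.\label{eq:s4}
\end{align}

{\bf Step 4: the variance.} Lemma \ref{lem:var} and \eqref{eq:s4} give $\Sigma(v)\le2B\eta v+\Sigma(v)/3+4B\Delta$. Thus $\Sigma(v)\le3B\eta v+6B\Delta$, and $\lambda\Sigma(v)\le\frac t4\eta v+\frac12\Delta$. Substituting this in \eqref{eq:s3} and using $t\le1$ proves the proposition.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $v_\theta:=V_\theta+C_v$ takes values in $[0,B]$. Since $V_\theta(s)\ge Q_\theta(z)$ for every $z=(s,a)$,
\[
v_\theta(s)-\gamma\hP_zv_\theta\ge r(z;\theta)+U(z)+(1-\gamma)C_v\ge0.
\]
So $v_\theta$ is excessive. We apply Proposition \ref{prop} to one of two families.

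For $D=D_0$, split $[0,B]$ into $\lceil1/\beta\rceil$ equal intervals. Take all functions that map $\SE$ to the midpoints and vanish elsewhere. There are at most $(3/\beta)^{|\SE|}$ of them, and they are deterministic. They approximate every function $\cS\to[0,B]$ within $C_v\beta$ on $\SE$.

For $D=D_1$, take $v_{\theta'}$ for $\theta'$ in a cover of size $\mathcal N(C_r\beta)$. These functions are admissible by Lemma \ref{lem:joint}. By contraction, $\|V_\theta-V_{\theta'}\|_\infty\le H\|r(\cdot;\theta)-r(\cdot;\theta')\|_\infty$, so they approximate every $v_\theta$ within $HC_r\beta\le C_v\beta$.

In either case, put $x:=H\alpha D$ and $t:=\min\{1,\sqrt{72x}\}$. By Lemma \ref{lem:decomp} and Proposition \ref{prop}, with probability at least $1-\delta$,
\[
\sup_\theta|L(\theta)-\hL(\theta)|\le B\Big(\frac t4+\frac{18x}t+91H\beta\Big)\le2C_v\big(4.25\sqrt x+18x+91H\beta\big).
\]
Since $\hL(\theta^*)\le\hL(\hat\theta)$, the gap $L(\theta^*)-L(\theta)$ is at most $\hL(\hat\theta)-\hL(\theta)$ plus twice this supremum. This proves \eqref{eq:main}.

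Linear rewards lie in a ball of radius $C_r$ in a normed space of dimension at most $d$. The volume bound for a maximal separated subset gives $\mathcal N(C_r\beta)\le(1+2/\beta)^d\le(3/\beta)^d$. Finally, $\eta V_\theta$ is the maximum over policies of the entropy-regularized return, which is affine in $\theta$. So $\hL$ is concave, and its stationary points are maximizers.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (i), the two left sides of \eqref{eq:cover} are at most $\|\dE\|_\infty/N$ and $1/N$. In case (ii), they are at most $C^{\rm E}/n$ and $C^{\rm E}|\Omega|/n$. In both cases, \eqref{eq:cover} holds with $\alpha=\varepsilon^2/(CHC_v^2D)$ and $\beta=\varepsilon/(CHC_v)$. Since $\varepsilon\le C_v$, the right side of \eqref{eq:main} at $\hat\theta$ is at most $(17/\sqrt C+800/C)\varepsilon$. This is at most $\varepsilon$ for $C=1600$.

The claim about rounded counts follows from $\lfloor x\rfloor\vee1\ge x/2$. For independently drawn pairs, let $\iota:=\log(e|\Omega|/\delta)$. If $n\mu(z)\ge8\iota$, the Chernoff bound gives $N_z\ge n\mu(z)/2$ with probability at least $1-e^{-\iota}$. Otherwise $1\ge n\mu(z)/(8\iota)$. A union bound over $\Omega$ proves the claim. Case (ii) then applies conditionally on the counts.
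\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
The symbols $\gtrsim$ and $\lesssim$ hide absolute constants. Let $n:=\sum_zN_z$, and let $\kappa\in(0,1]$ be chosen below.

{\bf Step 1: the instance.} Let $\cA=\{-1,+1\}$ and $p:=1/(\gamma H)\le1/2$. There is an absorbing state $o$ with zero reward, and there are $d$ blocks. Block $j$ has the following states.
\begin{itemize}
\item A choice state $x_j$ with initial mass $1/(2d)$. Action $a$ earns $\kappa\theta_ja$ and leads to $o$.
\item Loop states $y_{j1},\dots,y_{jM}$, each with initial mass $1/(2dM)$. Both actions earn $\theta_j$, lead to $o$ with probability $p$, and otherwise stay in place.
\end{itemize}
The world model treats an unsampled loop pair as staying in place. All pairs at $o$ and at the choice states are modeled correctly. The expert is uniform everywhere. This is the soft-optimal policy for $\theta=0$ under any dynamics, so $K(\theta^*)=0$. Since $\pi_\theta(a|x_j)\propto e^{\kappa\theta_ja}$,
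\begin{equation}\label{eq:lb}
L(\theta^*)-L(\theta)=K(\theta)\ge\frac1{2d}\sum_j\log\cosh(\kappa\theta_j)\ge\frac{\kappa^2}{6d}\sum_j\theta_j^2 .
\end{equation}

{\bf Step 2: the gradient.} Fix a block $j$. Let $\hat p_{k,a}$ be the estimated exit probability at $(y_{jk},a)$. Put $R_{k,a}:=\hat p_{k,a}/p$ and $R_k:=(R_{k,+}+R_{k,-})/2$. By \eqref{eq:bellman}, $J_k:=V_\theta(y_{jk})-V_\theta(o)$ solves
\[
J_k=\theta_j+\log\Big(\frac12\sum_ae^{\gamma(1-\hat p_{k,a})J_k}\Big).
\]
Hence $|J_k|\le H|\theta_j|$, and differentiation in $\theta_j$ gives
\[
J_k'=\frac{H}{1+\sum_a\pi_\theta(a|y_{jk})R_{k,a}},\qquad
2d\,\partial_j\hL(\theta)=-\kappa\tanh(\kappa\theta_j)+\frac H2-\frac1M\sum_kJ_k' .
\]
Here $H/2$ is the true discounted time spent in a loop state from which the expert starts. The two action values at $y_{jk}$ differ by at most $|\theta_j|\,|R_{k,+}-R_{k,-}|$. This also bounds $|\pi_\theta(+1|y_{jk})-\frac12|$, so
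\[
\Big|\sum_a\pi_\theta(a|y_{jk})R_{k,a}-R_k\Big|\le|\theta_j|\,(R_{k,+}-R_{k,-})^2 .
\]
For a constant $\theta_0\in(0,1)$ chosen below, define
\[
\xi_k:=\frac1{1+R_k}-\frac12=\frac{1-R_k}4+\frac{(1-R_k)^2}{4(1+R_k)},\qquad
Y_k:=\min\big\{1,\theta_0(R_{k,+}-R_{k,-})^2\big\}.
\]
Then, whenever $|\theta_j|\le\theta_0$,
\begin{equation}\label{eq:grad}
2d\,|\partial_j\hL(\theta)|\ge\frac HM\Big(\Big|\sum_k\xi_k\Big|-\sum_kY_k\Big)-\kappa^2 .
\end{equation}

{\bf Step 3: moments.} Let $a$ be an action with the fewest samples at $y_{jk}$. Put $m_k:=pN_{(y_{jk},a)}$ and $u_k:=1/(m_k\vee1)$. We claim that
\begin{equation}\label{eq:mom}
u_k\lesssim\E\xi_k\le u_k,\qquad u_k\lesssim\E\xi_k^2\le u_k,\qquad\E\xi_k^4\le u_k^2,\qquad\E Y_k\le2\sqrt{\theta_0}\,u_k .
\end{equation}
If $m_k\le1$, then $\PP(R_{k,a}=0)\ge4^{-m_k}\ge1/4$. If $m_k>1$, the binomial moments give $\E R_{k,a}=1$ and
\[
u_k/2\le\E(1-R_{k,a})^2\le u_k,\qquad\E(1-R_{k,a})^4\le4u_k^2 .
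\]
H\"older's inequality $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$ then gives $\E|1-R_{k,a}|\ge\sqrt{u_k}/6$. In both cases, $\E(1-R_{k,a})_+\ge\sqrt{u_k}/12$. The variable $R_{k,-a}$ is independent of $R_{k,a}$ and has mean at most one. By Jensen's inequality, $\E(1-R_k)_+\ge\sqrt{u_k}/24$. The lower bounds in \eqref{eq:mom} now follow from
\[
\E\xi_k\ge\tfrac18\,\E(1-R_k)_+^2,\qquad\xi_k^2\ge\tfrac1{16}(1-R_k)_+^2 .
\]
For the upper bounds, note that $|\xi_k|\le\frac12\min\{1,|1-R_k|\}$. If $u_k=1$, they follow from this and from $Y_k\le\sqrt{\theta_0}\,(R_{k,+}+R_{k,-})$. If $u_k<1$, both $R_{k,\pm}$ have mean one, variance at most $u_k$ and fourth central moment at most $4u_k^2$. The upper bounds then follow from the definitions of $\xi_k$ and $Y_k$.

{\bf Step 4: anti-concentration.} Let $S:=\sum_k\xi_k$ and $\bar u:=\sum_ku_k$. Independence, \eqref{eq:mom} and $\sum_ku_k^2\le\min\{\bar u,\bar u^2\}$ give
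\[
\E S^2\gtrsim\bar u+\sum_{k\ne l}u_ku_l\gtrsim\bar u+\bar u^2,\qquad
\E S^4\le8(\E S)^4+8\,\E(S-\E S)^4\lesssim\bar u^4+\bar u^2 .
\]
By the Paley--Zygmund inequality for $S^2$, there is an absolute $c_1\in(0,1)$ such that $|S|\ge c_1(\sqrt{\bar u}+\bar u)$ with probability at least $c_1$. Take $\theta_0:=c_1^4/64$. By Markov's inequality, $\PP(\sum_kY_k\ge c_1\bar u/2)\le c_1/2$. Hence, with probability at least $c_1/2$, the right side of \eqref{eq:grad} is at least
\begin{equation}\label{eq:pos}
\frac{c_1H}{2M}\big(\sqrt{\bar u}+\bar u\big)-\kappa^2 .
\end{equation}

{\bf Step 5: counting samples.} At least $d/2$ blocks have at most $2n/d$ samples. In such a block, at least $M/2$ loop states have at most $4n/(dM)$ samples. Since $p\le3/(2H)$, we get $\bar u\ge\frac M2\min\{1,dMH/(6n)\}$, and so
\[
\frac HM\big(\sqrt{\bar u}+\bar u\big)\gtrsim\min\Big\{H,\ \sqrt{\frac{H^3d}n}+\frac{H^2dM}n\Big\}.
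\]
Choose $\kappa^2:=49\varepsilon/(c_1\theta_0^2)$, and recall that $|\Omega|\le6dM$. If $c$ is small enough, the hypotheses on $\varepsilon$ and $n$ imply that $\kappa\le1$ and that \eqref{eq:pos} is positive in each such block. The partial derivative of $\hL$ vanishes at every interior coordinate of $\hat\theta$. So in each such block, $|\hat\theta_j|>\theta_0$ with probability at least $c_1/2$.

The fraction of indices $j$ with $|\hat\theta_j|>\theta_0$ thus has mean at least $c_1/4$. It is therefore at least $c_1/8$ with probability at least $c_1/8$. On that event, \eqref{eq:lb} gives $L(\theta^*)-L(\hat\theta)\ge c_1\kappa^2\theta_0^2/48>\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
\begin{proof}
We use Assouad's method on the MDP of Appendix \ref{app:lower} with $M=1$. Give $dN$ samples to each of the two pairs at $o$, and $N$ samples to each of the other $4d$ pairs. The latter have $\dE(z)\le1/d$, so \eqref{eq:cover} allows $\alpha=1/(dN)=6/n$.

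Put $\kappa^2:=c_2\sqrt{H^3/N}$ for a small absolute constant $c_2\le1/16$, and let $\nu:=2\kappa\tanh(\kappa)/H\le1/24$. The instances are indexed by $\zeta\in\{-1,+1\}^d$. In instance $\zeta$, the exit probability in block $j$ is
\[
p_j:=p\,\frac{1+\zeta_j\nu}{1-\zeta_j\nu}\in[0.9p,\,1.1p],
\]
and the expert is soft-optimal in the true MDP for $\theta=\zeta$. Thus $\piE(a|x_j)\propto e^{\kappa\zeta_ja}$, and $\piE$ is uniform elsewhere. Coordinate $j$ of the feature expectation is
\[
\frac1{2d}\Big(\zeta_j\kappa\tanh\kappa+\frac H{1+p_j/p}\Big)=\frac H{4d},
\]
which does not depend on $\zeta$.

Flipping $\zeta_j$ changes the law of $2N$ Bernoulli samples. Since ${\rm KL}({\rm Ber}(q)\|{\rm Ber}(q'))\le(q-q')^2/(q'(1-q'))$, the divergence between the two laws of the data is $O(Np\nu^2)=O(c_2^2)$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. So for uniformly random $\zeta$, we have $\PP(\zeta_j\tilde\theta_j\le0)\ge1/4$. On this event, Pinsker's inequality shows that the KL divergence at $x_j$ is at least $\frac12\tanh^2\kappa\ge\kappa^2/4$. Since $w_{x_j}=1/(2d)$, we obtain $\E K(\tilde\theta)\ge\kappa^2/32$.

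It remains to bound $K(\theta^*)\le K(\zeta)$. Only the loop states contribute to $K(\zeta)$, and their total weight is at most $H/2$. The two action values at $y_{j1}$ differ by at most $H|\hat p_{1,+}-\hat p_{1,-}|$. So the expected KL divergence there is at most $\frac18H^2\cdot2p_j/N\le H/(2N)$. It follows that
\[
\E\big[L(\theta^*)-L(\tilde\theta)\big]\ge\frac{\kappa^2}{32}-\frac{H^2}N\ge\Big(\frac{c_2}{32}-\sqrt c\Big)\sqrt{\frac{H^3}N}.
\]
For small $c$, this is at least $c\sqrt{H^3d/n}$. The bound holds on average over $\zeta$, and hence for some $\zeta$.
\end{proof}

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}
\begin{proof}
Let $V_\theta^{\rm E}$ be the entropy-regularized value of $\piE$ under $\hP$ and the reward $r(\cdot;\theta)+U$. Put $W_\theta:=V_\theta-V_\theta^{\rm E}$. By \eqref{eq:bellman} and the Bellman equation for $V_\theta^{\rm E}$,
\[
\big(W_\theta-\gamma\hP^{\rm E}W_\theta\big)(s)={\rm KL}\big(\piE(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big)\ge0 .
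\]
Hence $W_\theta\ge0$. Both value functions are bounded by $C_v$ in absolute value, so $W_\theta\le B$ and $W_\theta$ is excessive. By \eqref{eq:flow}, $K(\theta)=\eta W_\theta-\Xi(W_\theta)$. Moreover, $\check L(\theta)+\eta W_\theta$ does not depend on $\theta$, so $\check\theta$ minimizes $\eta W_\theta$.

Apply Proposition \ref{prop} to the deterministic family of Appendix \ref{app:main}, and put $\Delta:=182C_vH(\alpha D_0+\beta)$. With probability at least $1-\delta$,
\[
|K(\theta)-\eta W_\theta|\le\frac t4\,\eta W_\theta+\frac\Delta t\qquad\text{for all }\theta\in\Theta.
\]
Use this at $\check\theta$ and at $\theta^*$, together with $\eta W_{\check\theta}\le\eta W_{\theta^*}$:
\[
K(\check\theta)\le\frac{1+t/4}{1-t/4}\Big(K(\theta^*)+\frac\Delta t\Big)+\frac\Delta t\le(1+t)K(\theta^*)+\frac{3\Delta}t .
\]
Since $L(\theta^*)-L(\check\theta)=K(\check\theta)-K(\theta^*)$, the theorem follows.
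\end{proof}

\end{document}
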